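# THE PRICE OF SAMPLING THROUGH A RANK BOTTLENECK: FLOORS, DESIGNS, AND SHORTCUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A noise predictor of output rank $m$ has an approximation floor. If its output range may change with time, however, it can still generate the correct distribution. We ask how large its prediction error must then be, measured along its own sampling trajectories, and call the least such error the price of rank $m$. For data on a union of manifolds with orthonormal normal frame $N$, the floor and the price solve two different optimal design problems. In the small-noise limit, the price is the minimum of $\mathbb E\operatorname{Tr}[(N^\top QN)^{-1}]$ over $0\preceq Q\preceq I$ with $\operatorname{Tr}Q=m$, minus the mean codimension. For flat data of codimension $n\ge m$ it is $n^2/m-n$, while the floor is $n-m$. A scalar shortcut removes the price if the data span at most $m$ dimensions, and otherwise leaves its limit unchanged. We also prove bounds at finite noise for all bounded data. For Gaussian data and affine predictors, we determine the trade-off between training risk and sampling error, which has a threshold at $m=n/2$.

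## 1 INTRODUCTION

Diffusion models generate data by running a reverse stochastic differential equation (SDE) driven by a learned predictor (Ho et al., 2020; Song et al., 2021). When the network is narrow relative to the data dimension, noise prediction performs much worse than clean-data prediction (Li & He, 2025). Anonymous (2026) explains this through output rank. On Gaussian data of codimension $n$, a rank-$m$ noise predictor has an error floor of about $n-m$. A scalar shortcut $c(t)x_t$ removes the floor when $m$ covers the span of the data.

That analysis passes from prediction to sampling through an upper bound on KL divergence (its Corollary 1), and it selects the output range separately at each time. This freedom matters, because a direction neglected at one time can be corrected at another. The predictor of least error and the predictor that samples correctly may therefore be very different. What is the least error of a rank-$m$ predictor that samples correctly?

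We determine this quantity for the error incurred along the sampler's own trajectories. The answer depends on the matrix $Q$ that records the share of time given to each direction. Regression is rewarded for the directions it covers, so the floor is linear in $Q$. A sampler must contract every normal direction, and it must push harder in those it visits rarely. Its error therefore involves the inverse of $Q$ on each normal space.

**Related Work.** The closest work is Anonymous (2026), whose output constraint and shortcut we adopt. Zheng et al. (2025) and Kim (2026) prove related floors. For Gaussian data with an input bottleneck, Martin et al. (2026) observe that loss-optimal directions can vary with time, and they describe sampling along a discarded direction. Karimian et al. (2026) study truncation to a fixed subspace. These works do not minimize error over the predictors that sample correctly.

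Other results show that sampling tolerates score error. Giapitzakis et al. (2026) improve path-space bounds for small errors. Alieva et al. (2026) show that the reverse SDE recovers the support when the pointwise relative error is below $1/2$. Our samplers recover the whole distribution, and their relative error is necessarily large when the rank is small.

Several ingredients are borrowed. Switching between rescaled projections underlies random-coordinate and subspace Langevin methods (Ding et al., 2020; Maunu & Yao, 2024). We also use matrix-valued noise schedules (Montanari, 2023), averaging of conditional Gaussian paths (Lipman et al., 2023), and antisymmetric drifts that preserve a density (Hwang et al., 1993). Minimum-energy steering of distributions is the Schrödinger bridge problem (Chen et al., 2021). For linear systems, the trace of an inverse Gramian already links actuator scheduling to A-optimal design (Siami et al., 2018). What is new here is the sharp constant for singular, non-Gaussian targets, with a lower bound that covers all nonlinear predictors and all schedules.

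**Contributions.**

- **The price of rank.** We find its exact small-noise limit on manifold unions (Theorem 2). We also bound it at finite noise for arbitrary bounded data (Theorem 1).
- **A dichotomy for shortcuts.** A scalar shortcut removes either all of the limiting price or none of it (Theorem 3).
- **Training risk.** In the Gaussian affine model, we complement the known KL upper bound with the optimal trade-off. We also show that this trade-off disappears for nonlinear predictors (Theorem 4).

## 2 SETUP AND RANK-CONSTRAINED SAMPLERS

**Forward and reverse processes.** Let $x_0\sim p_0$ in $\mathbb R^D$, where $p_0$ is compactly supported or Gaussian. Let $x_t=x_0+\sqrt t\,\varepsilon$ have law $p_t$, with $\varepsilon$ an independent standard Gaussian. Put $\varepsilon_t^\star(x)=\mathbb E[\varepsilon\mid x_t=x]$. A schedule $a_tx_0+b_t\varepsilon$ reduces to this one on dividing by $a_t$ and using $b_t^2/a_t^2$ as time. For $0<\delta<T$, write

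$$L=\log\frac T\delta,\qquad \operatorname{Av}[w_t]=\frac1L\int_\delta^T w_t\,\frac{dt}{t}.$$

A *predictor* $f_t(x)$ is a measurable vector field that is locally Lipschitz and of linear growth in $x$, uniformly in $t\in[\delta,T]$. None of our bounds depends on these regularity constants. Its sampler is

$$X_t=X_T-\int_t^T\frac{f_s(X_s)}{\sqrt s}\,ds+W_{T-t},\qquad X_T\sim p_T, \tag{1}$$

where $W$ is a standard Brownian motion. Denote the path law by $\hat{\mathbb P}$ and the marginals by $\hat p_t$. The predictor is *exact* if $\hat p_\delta=p_\delta$. The choice $f=\varepsilon^\star$ gives the true reverse law $\mathbb P$.

**Output constraints.** For $1\le m\le D$, the class $\mathcal F_m^{\rm sc}$ consists of the predictors

$$f_t(x)=P_t\psi_t(x)+c(t)x.$$

Here $P_t$ is a measurable family of rank-$m$ orthogonal projectors, $c$ is a bounded measurable scalar function, and the core $\psi_t$ is arbitrary. Direct noise prediction is the subclass $\mathcal F_m$ with $c=0$. Clean-data prediction has $c(t)=t^{-1/2}$, and velocity prediction corresponds to another fixed choice of $c$.

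**Floor and price.** Define the training risk, sampling risk, and energy by

$$\mathcal R(f)=\operatorname{Av}\mathbb E_{p_t}|f_t-\varepsilon^\star_t|^2,\qquad \mathcal S(f)=\operatorname{Av}\mathbb E_{\hat p_t}|f_t-\varepsilon^\star_t|^2,\qquad \mathcal E(f)=\operatorname{Av}\mathbb E_{\hat p_t}|f_t|^2.$$

By Girsanov's theorem, $L\mathcal R/2=\mathrm{KL}(\mathbb P\|\hat{\mathbb P})$ and $L\mathcal S/2=\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)$. The *floor* and the *price* are

$$\mathcal A_m=\inf_{f\in\mathcal F_m}\mathcal R(f),\qquad \mathcal C_m=\inf_{f\in\mathcal F_m\text{ exact}}\mathcal S(f).$$

Define $\mathcal C_m^{\rm sc}$ in the same way with $\mathcal F_m^{\rm sc}$. As in Anonymous (2026), Ky Fan's principle shows that $\mathcal A_m$ is the time average of the sum of the $D-m$ smallest eigenvalues of $\mathbb E_{p_t}[\varepsilon_t^\star\varepsilon_t^{\star\top}]$. We write $\kappa=\mathcal E(\varepsilon^\star)$, which acts as an effective codimension. Note that $\mathcal A_m\le\kappa\le D$.

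## 3 RANK, GEOMETRY, AND EXACT SAMPLING

We first bound the price without geometric assumptions, and then compute its limit on manifolds.

### 3.1 General Distributions

Let $I_t$ be the mutual information between $x_0$ and $x_t$, and set $d=2I_\delta/L$.

**Theorem 1 (The price at finite noise).** *Let $p_0$ be compactly supported. For all $0<\delta<T$ and $1\le m\le D$, the class $\mathcal F_m$ contains an exact predictor, and*

$$\frac{\big(\kappa+(\sqrt D-\sqrt d)_+^2\big)^2}{4m}\;\le\;\mathcal C_m+\kappa\;\le\;\frac{\kappa D}{m}.$$

*Moreover, $\kappa\ge D-d$. In particular, $\mathcal C_m+\kappa=(1+o(1))D^2/m$ whenever $d/D\to0$, uniformly in $m$.*

The proof is in Appendix A. The floor thus never prevents exact sampling, but for every data distribution the price is at least $\kappa/(4m)-1$ times the floor. The condition $d/D\to0$ holds, for example, for data on $e^{o(D)}$ points with $L$ bounded below.

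### 3.2 Unions of Smooth Manifolds

**Assumption 1 (Manifold union).** *The law $p_0$ is carried by finitely many disjoint Borel sets $E_j$. Each $E_j$ lies in a compact subset of an embedded $C^2$ submanifold $M_j$ of dimension less than $D$. The restriction of $p_0$ to $E_j$ is absolutely continuous with respect to the volume measure of $M_j$.*

The manifolds may intersect and have different dimensions, and the densities need not be continuous or bounded. For $y\in E_j$, let $N(y)\in\mathbb R^{D\times n(y)}$ be an orthonormal basis of the normal space of $M_j$. Put $\Pi=NN^\top$ and $\bar n=\mathbb E\,n(x_0)$. With $N=N(x_0)$ inside expectations, define

$$\mathcal Q_m=\{Q=Q^\top:0\preceq Q\preceq I,\ \operatorname{Tr}Q=m\},\qquad \Phi(Q)=\mathbb E\operatorname{Tr}\big[(N^\top QN)^{-1}\big].$$

The trace of the inverse of a singular matrix is taken to be $+\infty$.

**Theorem 2 (Floor and price as optimal designs).** *Under Assumption 1, fix $T$ and $m$. As $\delta\to0$,*

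$$\mathcal A_m\longrightarrow\bar n-\max_{Q\in\mathcal Q_m}\mathbb E\operatorname{Tr}[N^\top QN],$$

$$\boxed{\ \mathcal C_m\longrightarrow\min_{Q\in\mathcal Q_m}\mathbb E\operatorname{Tr}\big[(N^\top QN)^{-1}\big]-\bar n.\ }$$

*If the sampling risks of a sequence of exact predictors in $\mathcal F_m$ converge to the second limit, then every limit point of $\operatorname{Av}P_t$ minimizes $\Phi$.*

The proof is in Appendix B. The two formulas are the trace criterion and the A-criterion of experimental design (Pukelsheim, 2006), averaged over the normal spaces. The following cases are derived in Appendix B.4. Spheres carry the uniform measure, and the two segments have equal mass.

| Data | Rank | Limiting floor | Limiting price |
|---|---|---|---|
| Flat, codimension $n$ | $m\le n$ | $n-m$ | $n^2/m-n$ |
| Sphere $S^r$, codimension $n$ | $m<n$ | $n-m$ | $(n-1+\sqrt{r+1})^2/m-n$ |
| Sphere $S^{D-1}$ | any $m$ | $1-m/D$ | $D/m-1$ |
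| Two planar segments at angle $2\phi\le\pi/2$ | $m=1$ | $\sin^2\phi$ | $\tan^2\phi$ |

The first two rows have the same floor and different prices. In the third, the floor is below one while the price is of order $D/m$.

An optimal sampler need not follow the true score even on average. It can approach the manifold obliquely, along the directions that receive the most time. In the last row, switching between rescaled projections of the score costs at best $\sin2\phi$, which exceeds the optimum by an unbounded factor as $\phi\to0$.

## 4 SHORTCUTS BEYOND THE SIGNAL SPAN

A curved manifold of small dimension can span all of $\mathbb R^D$. Let $\lambda^2$ be the sum of the $D-m$ smallest eigenvalues of $\mathbb E[x_0x_0^\top]$. Then $\lambda=0$ exactly when the data span at most $m$ dimensions.

**Theorem 3 (Shortcut dichotomy).** *Under Assumption 1, fix $T$ and $m$.*

*(i) If $\lambda=0$, then $\mathcal C_m^{\rm sc}=0$.*

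*(ii) If $\lambda>0$, then $\lim_{\delta\to0}\mathcal C_m^{\rm sc}=\lim_{\delta\to0}\mathcal C_m$.*

*(iii) If $\lambda>0$ and $\delta$ is small enough, every exact rank-$m$ clean-data predictor has $\mathcal S(f)\ge\lambda^2/(32\delta L)-D$.*

The proof is in Appendix B.3. Part (i) is the observation of Anonymous (2026). Parts (ii) and (iii) show that the ranking of targets reverses at small noise once the span exceeds the rank. Direct noise prediction is then asymptotically optimal among all targets and all scalar shortcuts, and the price of clean-data prediction diverges.

## 5 TRAINING RISK FOR GAUSSIAN DATA

We next ask how much of the price is visible in the training risk. We use the Gaussian model of Anonymous (2026), whose Corollary 1 reads $\mathrm{KL}(p_\delta\|\hat p_\delta)\le L\mathcal R(f)/2$ in our notation.

**Theorem 4 (Training risk versus sampling error).** *Let $p_0$ be Gaussian with covariance of rank $D-n$, and let $1\le m\le n$. Fix $T$ and let $\delta\to0$. Then $\mathcal A_m\to n-m$, and the following hold.*

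*(i) For each $\rho\ge0$,*

$$\inf\Big\{\tfrac1L\mathrm{KL}(p_\delta\|\hat p_\delta):f\in\mathcal F_m\text{ affine},\ \mathcal R(f)\le\mathcal A_m+\rho\Big\}\longrightarrow\Big(\frac n2-m-\sqrt{m\rho}\Big)_+.$$

*(ii) The infimum of $\mathcal R$ over exact affine predictors in $\mathcal F_m$ tends to $n^2/(4m)$ if $m\le n/2$, and to $n-m$ if $m\ge n/2$.*

*(iii) Without the affine restriction, there are $f\in\mathcal F_m$ with $\mathcal R(f)-\mathcal A_m\to0$ and $\mathrm{KL}(p_\delta\|\hat p_\delta)\to0$.*

The proof is in Appendix C. For the best training-risk minimizer, the KL divergence grows at rate $(n/2-m)_+$, compared with $(n-m)/2$ in the known bound. If $m<n/4$, every exact affine predictor eventually has a larger training risk than the zero predictor.

Part (iii) explains why the price is defined through $\mathcal S$. A nonlinear sampler can travel through regions that the training distribution almost never visits, and its errors there are invisible to $\mathcal R$.

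## 6 CONCLUSION AND LIMITATIONS

**Conclusion.** Under a time-dependent rank constraint, best prediction and correct sampling solve different design problems on the normal spaces of the data. A scalar shortcut lowers the limiting price only when the rank covers the whole linear span of the data.

**Limitations.** The results concern the continuous-time reverse SDE with population quantities, and we report no experiments. The constructions need an output head that changes with time, possibly often. Theorems 2–4 take $\delta\to0$ at fixed $D$. Theorem 1 holds at finite noise, but its two bounds are shown to match only when $d/D\to0$.

## A PROOFS FOR GENERAL DISTRIBUTIONS

We use two published results, stated here for (1).

- **Superposition** (Trevisan, 2016). A weakly continuous curve of probability measures that solves a Fokker–Planck equation, with coefficients integrable against the curve, is the marginal flow of a weak solution of the corresponding SDE.
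- **Finite-entropy Girsanov theorem** (Léonard, 2012). Suppose $\mathrm{KL}(\mathbb P'\|\hat{\mathbb P})<\infty$, and let $p'_T$ be the initial law of $\mathbb P'$. Then under $\mathbb P'$ the process solves the equation in (1) with $f_t(X_t)+\beta_t$ in place of $f_t(X_t)$, for an adapted process $\beta$ satisfying

$$\operatorname{Av}\mathbb E'|\beta_t|^2\le b(\mathbb P'):=\tfrac2L\big[\mathrm{KL}(\mathbb P'\|\hat{\mathbb P})-\mathrm{KL}(p'_T\|p_T)\big]. \tag{2}$$

We write $\varphi_S$ for the $\mathcal N(0,S)$ density and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. The first lemma is a standard Schrödinger bridge identity. It reduces the price to a minimum energy.

**Lemma A.1 (Risk and energy).** *If $f$ is exact, then $\mathcal S(f)=\mathcal E(f)-\kappa$. Moreover, $\kappa=D-2(I_\delta-I_T)/L$.*

*Proof.* We have $\nabla\log p_t=-\varepsilon^\star_t/\sqrt t$ and $(\partial_t-\frac12\Delta)\log p_t=\frac12|\nabla\log p_t|^2$. Since (1) runs toward decreasing $t$, Itô's formula gives

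$$\frac d{dt}\mathbb E\log p_t(X_t)=\mathbb E\Big[\Big(\partial_t-\tfrac12\Delta+\frac{f_t\cdot\nabla}{\sqrt t}\Big)\log p_t\Big]=\frac1{2t}\mathbb E\big[|f_t-\varepsilon_t^\star|^2-|f_t|^2\big].$$

For exact $f$, integration yields $\mathcal E-\mathcal S=2[h(p_T)-h(p_\delta)]/L$, where $h$ is differential entropy. Taking $f=\varepsilon^\star$ identifies the right side as $\kappa$. Finally, $h(p_t)=I_t+\frac D2\log(2\pi et)$. □

### A.1 Exact Sampling by Switching

**Proposition 1 (Switching construction).** *Let $p_0$ be compactly supported and let $Q\in\mathcal Q_m$. Let $B(y)$ be a bounded measurable matrix field with $QB+B^\top Q=2I$, and put $g_t=\mathbb E[B(x_0)\varepsilon\mid x_t]$. For fixed $\delta$ and $T$, there are exact predictors in $\mathcal F_m$ whose energies converge to $\operatorname{Av}\mathbb E[g_t^\top Qg_t]$.*

*Proof.* The eigenvalue vector of $Q$ is a convex combination of zero-one vectors with $m$ ones. Hence $Q=\sum_i\alpha_iP^{(i)}$ is a finite convex combination of rank-$m$ projectors. Split $[\delta,T]$ into $k$ equal intervals. Within each, set $P_t=P^{(i)}$ on a subinterval of relative length $\alpha_i$. Define

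$$S_t(y)=TI-\int_t^T\big(P_sB(y)+B(y)^\top P_s-I\big)\,ds.$$

The integrand averages to $I$ on each of the $k$ intervals. Thus $S_t(y)=tI$ at all grid points, and $S_t(y)=tI+O(1/k)$ uniformly. For large $k$, define

$$q_t(x)=\int\varphi_{S_t(y)}(x-y)\,p_0(dy),$$

$$f_t=P_tg^{(k)}_t,\qquad g_t^{(k)}(x)=\frac{\sqrt t}{q_t(x)}\int B(y)S_t(y)^{-1}(x-y)\,\varphi_{S_t(y)}(x-y)\,p_0(dy).$$

Compact support gives local Lipschitz continuity and $|g_t^{(k)}(x)|\le C(1+|x|)$, so $f\in\mathcal F_m$. The identities $\partial_t\varphi_{S_t}=\frac12\operatorname{Tr}(\dot S_t\nabla^2\varphi_{S_t})$ and $\nabla\varphi_S(z)=-S^{-1}z\varphi_S(z)$ give

$$\partial_tq_t=-\tfrac12\Delta q_t-\operatorname{div}(q_tf_t/\sqrt t).$$

This is the Fokker–Planck equation of (1), and $q_T=p_T$. Superposition and uniqueness for (1) show that $\hat p_t=q_t$. Since $q_\delta=p_\delta$, the predictor is exact.

As $k\to\infty$, we have $g^{(k)}_t\to g_t$ and $q_t\to p_t$ pointwise, with $q_t(x)\le Ce^{-|x|^2/C}$. Dominated convergence gives $\mathcal E(f)=\operatorname{Av}\operatorname{Tr}(P_t\,\mathbb E[g_tg_t^\top])+o(1)$. The claim follows because $P_t\to Q$ weak-$*$ in $L^\infty[\delta,T]$. □

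### A.2 The Energy Needed for Confinement

The lower bounds rest on the next inequality. It tracks the trace of the square root of a weighted normal covariance.

**Lemma A.2 (Confinement inequality).** *Suppose $\mathrm{KL}(\mathbb P'\|\hat{\mathbb P})<\infty$ and $\mathbb E'\sup_t|X_t|^2<\infty$. Let $N\in\mathbb R^{D\times n}$ have orthonormal columns, let $H\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $0<\eta<1/3$. Let $F\in C^2(\mathbb R^D,\mathbb R^n)$ have bounded second derivatives and Jacobian $J$ satisfying $\|J-N^\top\|_{\rm op}\le\eta$. Define*

$$Z_t=H\big(F(X_t)-\mathbb E'F(X_t)\big),\qquad R_t=\big(\mathbb E'Z_tZ_t^\top+\eta tH^2\big)^{1/2},$$

$$Y_t=R_t^{-1}Z_t,\qquad \Lambda_t=t^{-1/2}\operatorname{Tr}R_t.$$

*Then $\mathbb E'Y_t=0$, $\mathbb E'Y_tY_t^\top\preceq I$, and*

$$(1-3\eta)\operatorname{Tr}H+\frac{\Lambda_T-\Lambda_\delta}{L}\le\operatorname{Av}\mathbb E'[f_t\cdot J^\top HY_t]+\|H\|_F\Big((1+\eta)\sqrt{b(\mathbb P')}+\frac{\sqrt T\,\|\Delta F\|_\infty}{L}\Big). \tag{3}$$

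*Proof.* The statements about $Y_t$ follow from the definitions. They imply $\mathbb E'|HY_t|^2\le\|H\|_F^2$. The derivative of $C\mapsto\operatorname{Tr}C^{1/2}$ at $C\succ0$ is $\frac12C^{-1/2}$. With $\beta$ from (2), Itô's formula therefore gives, for almost every $t$,

$$\frac d{dt}\operatorname{Tr}R_t=\mathbb E'\Big[\Big(\frac{J(f_t+\beta_t)}{\sqrt t}-\frac{\Delta F}2\Big)\cdot HY_t\Big]-\frac12\operatorname{Tr}\Big(R_t^{-1}H\big(\mathbb E'JJ^\top-\eta I\big)H\Big).$$

Put $A=R_t/\sqrt t$. Since $JJ^\top\succeq(1-2\eta)I$,

$$t\dot\Lambda_t\le\mathbb E'[(f_t+\beta_t)\cdot J^\top HY_t]+\frac{\sqrt t}{2}\|\Delta F\|_\infty\|H\|_F-\frac{1-3\eta}{2}\operatorname{Tr}(A+A^{-1}H^2).$$

Expanding $\|A^{1/2}-A^{-1/2}H\|_F^2\ge0$ gives $\operatorname{Tr}(A+A^{-1}H^2)\ge2\operatorname{Tr}H$. Now apply $\operatorname{Av}$, and bound the term containing $\beta$ by Cauchy–Schwarz and (2). □

*Proof of Theorem 1.* Apply Proposition 1 with $Q=(m/D)I$ and $B=Q^{-1}$. This gives exact predictors with energies tending to $\kappa D/m$. Lemma A.1 then gives the upper bound, and also $\kappa\ge D-d$.

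For the lower bound, let $f\in\mathcal F_m$ be exact. Given the sampler's path, draw $x_0$ from the forward-model posterior at $X_\delta$. Then $X_\delta\mid x_0\sim\mathcal N(x_0,\delta I)$, and the mutual information between $x_0$ and the whole path is $I_\delta$. Let $\mathbb P'$ be the path law given $x_0$, and let $\hat I$ be the mutual information between $x_0$ and $X_T$. Then

$$\bar b:=\mathbb E\,b(\mathbb P')=2(I_\delta-\hat I)/L\in[0,d].$$

For almost every $x_0$, apply (3) with $F(x)=x$ and $N=H=I$. Here $\Lambda_\delta=D\sqrt{1+\eta}$, $f_t\cdot Y_t=f_t\cdot P_tY_t$, and $\mathbb E'|P_tY_t|^2\le m$. Let $\eta\to0$ and average over $x_0$, using Cauchy–Schwarz. With $C=\operatorname{Cov}(X_T\mid x_0)/T$, this gives

$$D+\frac{\mathbb E\operatorname{Tr}C^{1/2}-D}{L}\le\sqrt{m\mathcal E(f)}+\sqrt{D\bar b}.$$

By $z-1\ge\log z$, the Gaussian maximum-entropy bound, and Lemma A.1,

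$$\mathbb E\operatorname{Tr}C^{1/2}-D\ge\tfrac12\mathbb E\log\det C\ge h(X_T\mid x_0)-\tfrac D2\log(2\pi eT)=I_T-\hat I=\tfrac L2(\bar b+\kappa-D).$$

Combining the two displays gives $2\sqrt{m\mathcal E(f)}\ge\kappa+(\sqrt D-\sqrt{\bar b})^2$. Since $\bar b\le d$, Lemma A.1 completes the proof. □

## B PROOFS FOR MANIFOLD UNIONS AND SHORTCUTS

Assumption 1 holds throughout this appendix.

### B.1 Local Geometry

**Lemma B.1 (Almost flat cells).** *For $0<\eta<1/3$, the sets $E_j$ can be partitioned into finitely many Borel cells $U_\ell$ with the following properties. Each cell $U_\ell\subset E_j$ has a center $z_\ell\in M_j$ with normal frame $N_\ell$, and*

$$|y-z_\ell|\le\eta,\qquad\|\Pi(y)-N_\ell N_\ell^\top\|_{\rm op}\le\eta\qquad(y\in U_\ell).$$

*There is also a map $F_\ell$ that satisfies the hypotheses of Lemma A.2 with $N=N_\ell$ and vanishes on a neighborhood of $U_\ell$ in $M_j$.*

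*Proof.* Fix $z\in M_j$, with tangent frame $V$ and normal frame $N$. Near $z$, the manifold is a graph $\{z+Vv+N\zeta(v)\}$, where $\zeta$ is $C^2$ and vanishes together with its derivative at $0$. Multiply $\zeta$ by a smooth cutoff at scale $s$. The resulting $\tilde\zeta$ agrees with $\zeta$ near $0$, has compact support, and has derivative $O(s)$. For small $s$, take

$$F(x)=N^\top(x-z)-\tilde\zeta\big(V^\top(x-z)\big).$$

All the stated properties hold on a small neighborhood of $z$ in $M_j$. Cover $E_j$ by finitely many such neighborhoods and make the pieces disjoint. □

The next lemma is a weighted form of the familiar fact that the score becomes normal to the data at small noise.

**Lemma B.2 (Only normal noise is observed).** *For every bounded measurable matrix field $B$,*

$$\mathbb E[B(x_0)\varepsilon\mid x_t]\to B(x_0)\Pi(x_0)\varepsilon\quad\text{in }L^2\text{ as }t\to0.$$

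*Proof.* It suffices to treat $v(x_0)\cdot\varepsilon$ for a bounded vector field $v$ that is either tangent or normal.

**Tangent fields.** The function $p_t(x)\,\mathbb E[v(x_0)\cdot\varepsilon\mid x_t=x]$ is a finite sum of terms

$$\mathcal T_tw(x)=\sqrt t\int_{M_j}w(y)\cdot\nabla_y\varphi_{tI}(x-y)\,d\mathrm{vol}(y),$$

where $w$ is an integrable tangent field. We have $\|\mathcal T_tw\|_{L^1}\le\|w\|_{L^1}$ for all $t$. If $w$ is $C^1$ with compact support, the divergence theorem gives $\|\mathcal T_tw\|_{L^1}\le\sqrt t\,\|\operatorname{div}_{M_j}w\|_{L^1}$. Such fields are dense, so the conditional expectation tends to zero in $L^1$. It is bounded in $L^4$, so it also tends to zero in $L^2$.

**Normal fields.** We show that the $L^2$ distance from $v(x_0)\cdot\varepsilon$ to the functions of $x_t$ tends to zero. On $U_\ell$, the rows of the Jacobian of $F_\ell$ form a uniformly conditioned basis of the normal space. By linearity we may therefore take $v=a\nabla F$, where $F$ is one component of $F_\ell$ and $a$ is bounded and vanishes off $U_\ell$.

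Let $\chi_M$ denote truncation to $[-M,M]$, and let $\tilde a$ be bounded and continuous. On $\{x_0\in U_\ell\}$ we have $F(x_t)/\sqrt t\to\nabla F(x_0)\cdot\varepsilon$. Bounded convergence gives

$$\limsup_{t\to0}\big\|\tilde a(x_t)\chi_M\big(F(x_t)/\sqrt t\big)-a(x_0)\chi_M\big(\nabla F(x_0)\cdot\varepsilon\big)\big\|_2\le M\|\tilde a-a\|_{L^2(p_0)}.$$

Let $\tilde a\to a$ in $L^2(p_0)$, and then let $M\to\infty$. □

### B.2 The Lower Bound

The following bound does not require exactness. It needs only that the samples lie close to the data in the quadratic Wasserstein distance $W_2$.

**Proposition 2 (Energy of a schedule).** *Let $\delta\to0$ along a sequence. Take predictors $f\in\mathcal F_m^{\rm sc}$ with $W_2(\hat p_\delta,p_0)=O(\sqrt\delta)$ and $\operatorname{Av}P_t\to Q$. Suppose that either $c=0$ throughout or $\lambda>0$. Then $\liminf\mathcal E(f)\ge\Phi(Q)$.*

*Proof.* We may pass to a subsequence on which $\mathcal E(f)$ converges to its limit inferior $E$, and assume $E<\infty$. Couple $x_0\sim p_0$ with the path so that $\|X_\delta-x_0\|_2=O(\sqrt\delta)$. Fix $\gamma>0$ and $0<\eta<1/3$, with $\eta\le\lambda/2$ if $\lambda>0$. In Steps 1–3, $\gamma$ and $\eta$ stay fixed as $\delta\to0$.

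**Step 1: Condition on the destination cell.** Let $\ell$ be the index of the cell containing $x_0$. Write $\pi_\ell=p_0(U_\ell)$ and discard null cells. The path law given $\ell$ has density at most $1/\pi_\ell$ with respect to $\hat{\mathbb P}$, so its value of $b$ is $O(1/L)$.

Apply Lemma A.2 to this law, with $F_\ell$ and

$$H_\ell=\big(N_\ell^\top(Q+\gamma I)N_\ell\big)^{-1},\qquad \|H_\ell\|_F\le C_\gamma:=\sqrt D/\gamma.$$

We have $\Lambda_T\ge0$. Since $F_\ell(x_0)=0$, we also have $|F_\ell(X_\delta)|\le2|X_\delta-x_0|$, and hence $\Lambda_\delta=O(1)$.

Let $Y_t^\ell$ be the process given by the lemma. Put $\Gamma_t=N_\ell H_\ell Y^\ell_t$ and $\tau=\sum_\ell\pi_\ell\operatorname{Tr}H_\ell$. Replacing $J^\top$ by $N_\ell$ in (3) and averaging over $\ell$ gives

$$(1-3\eta)\tau\le\operatorname{Av}\mathbb E[f_t\cdot\Gamma_t]+C_\gamma\eta\sqrt E+o(1). \tag{4}$$

**Step 2: Bound the contribution inside the output range.** We have

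$$\mathbb E\Gamma_t\Gamma_t^\top\preceq\Xi:=\sum_\ell\pi_\ell N_\ell H_\ell^2N_\ell^\top.$$

The definition of $H_\ell$ gives $\operatorname{Tr}(Q\Xi)\le\tau$. By Cauchy–Schwarz,

$$\operatorname{Av}\mathbb E[f_t\cdot P_t\Gamma_t]\le\sqrt{\mathcal E(f)\operatorname{Tr}\big((\operatorname{Av}P_t)\,\Xi\big)}\le\sqrt{E\tau}+o(1). \tag{5}$$

**Step 3: Bound the contribution of the shortcut.** The remaining term $\mathbb E[f_t\cdot(I-P_t)\Gamma_t]$ vanishes if $c=0$, so assume $\lambda>0$. Equation (1) and Cauchy–Schwarz give

$$\|X_t-x_0\|_2\le\sqrt{tL\,\mathcal E(f)}+\sqrt{Dt}+\|X_\delta-x_0\|_2. \tag{6}$$

Since $(I-P_t)f_t(X_t)=c(t)(I-P_t)X_t$ and $\|(I-P_t)x_0\|_2\ge\lambda$, we also have

$$\|f_t(X_t)\|_2\ge|c(t)|\big(\lambda-\|X_t-x_0\|_2\big). \tag{7}$$

For small $\delta$ and all $t\le L^{-2}$, the right side of (6) is at most $\eta$. At these times, $|c(t)|\le2\|f_t\|_2/\lambda$ and $\|X_t-z_\ell\|_2\le2\eta$. Because $\mathbb E[\Gamma_t\mid\ell]=0$, we may subtract the cell center:

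$$\big|\mathbb E[f_t\cdot(I-P_t)\Gamma_t]\big|=\big|c(t)\,\mathbb E[(X_t-z_\ell)\cdot(I-P_t)\Gamma_t]\big|\le\frac{4C_\gamma\eta}{\lambda}\|f_t\|_2.$$

For $t>L^{-2}$, the left side is at most $C_\gamma\|f_t\|_2$. These times have weight $O(\log L/L)$ under $\operatorname{Av}$, so by Cauchy–Schwarz they contribute $o(1)$.

**Step 4: Pass to the limit.** Combining (4), (5), and Step 3 yields

$$(1-3\eta)\tau\le\sqrt E\,(\sqrt\tau+C\eta),$$

with $C$ independent of $\eta$. The quantity $\operatorname{Tr}[(N^\top(Q+\gamma I)N)^{-1}]$ is a uniformly continuous function of $NN^\top$. Lemma B.1 therefore gives $\tau\to\Phi(Q+\gamma I)$ as $\eta\to0$, and hence $E\ge\Phi(Q+\gamma I)$. Let $\gamma\downarrow0$ and use monotone convergence. □

### B.3 Proofs of the Main Theorems

*Proof of Theorem 2.* **Floor.** Lemma B.2 with $B=I$ gives $\mathbb E[\varepsilon_t^\star\varepsilon_t^{\star\top}]\to\mathbb E\Pi$ as $t\to0$. If a bounded function has a limit as $t\to0$, its average $\operatorname{Av}$ has the same limit as $\delta\to0$. Thus $\kappa\to\bar n$, and Ky Fan's principle gives the formula for the floor.

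**Upper bound on the price.** The function $\Phi$ is the supremum of the continuous functions $\Phi(\cdot+\gamma I)$, so it attains its minimum on $\mathcal Q_m$. Replacing $Q$ by $(1-s)Q+s(m/D)I$ increases $\Phi$ by at most the factor $1/(1-s)$. It therefore suffices to achieve energy $\Phi(Q)$ for $Q\succ0$. Define the bounded fields

$$G=N(N^\top QN)^{-1}N^\top,\qquad B=Q^{-1}(I+QG-GQ).$$

The matrix $QG-GQ$ is antisymmetric, so $QB+B^\top Q=2I$. Also $G\Pi=G$ and $GQ\Pi=\Pi$, so $B\Pi=G$. By Lemma B.2 and the identity $GQG=G$,

$$\mathbb E[g_t^\top Qg_t]\to\mathbb E\operatorname{Tr}(GQG)=\Phi(Q)\qquad(t\to0).$$

Proposition 1 and Lemma A.1 give $\limsup\mathcal C_m\le\Phi(Q)-\bar n$.

**Lower bound on the price.** Exact predictors satisfy $W_2(\hat p_\delta,p_0)\le\sqrt{D\delta}$, and $\operatorname{Av}P_t$ lies in the compact set $\mathcal Q_m$. Along any subsequence on which $\operatorname{Av}P_t\to Q$, Proposition 2 and Lemma A.1 give $\liminf\mathcal S(f)\ge\Phi(Q)-\bar n$. This proves the lower bound and the statement about limit points. □

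*Proof of Theorem 3.* (i) We have $\varepsilon_t^\star(x)=(x-\mathbb E[x_0\mid x_t=x])/\sqrt t$, and the conditional mean lies in the span of the data. Hence $\varepsilon^\star\in\mathcal F_m^{\rm sc}$.

(ii) Clearly $\mathcal C_m^{\rm sc}\le\mathcal C_m$. The lower bound just proved also applies to $\mathcal F_m^{\rm sc}$, because Proposition 2 does.

(iii) Couple $x_0$ with the path so that $\|X_\delta-x_0\|_2=\sqrt{D\delta}$, and suppose $\mathcal E(f)\le\lambda^2/(32\delta L)$. For small $\delta$, (6) gives $\|X_t-x_0\|_2\le\lambda/2$ on $[\delta,2\delta]$. Then (7) with $c(t)=t^{-1/2}$ gives

$$L\mathcal E(f)\ge\int_\delta^{2\delta}\frac{\lambda^2}{4t^2}\,dt=\frac{\lambda^2}{8\delta},$$

a contradiction. The claim follows from $\mathcal S=\mathcal E-\kappa\ge\mathcal E-D$. □

### B.4 The Examples

The floors are read from the eigenvalues of $\mathbb E\Pi$. For the prices, Cauchy–Schwarz gives

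$$\min_Q\Phi(Q)\ge\frac{\bar n^2}{\max_Q\mathbb E\operatorname{Tr}(N^\top QN)}.$$

Equality holds for flat data with $Q=(m/n)\Pi$, and for $S^{D-1}$ with $Q=(m/D)I$. It also holds for the two segments, whose normals are $(\cos\phi,\pm\sin\phi)$, with $Q=\operatorname{diag}(1,0)$. For those segments, the choice $B=Q^{-1}$ in Proposition 1 gives at best $\inf_Q\operatorname{Tr}(Q^{-1}\mathbb E\Pi)-1=\sin2\phi$.

For $S^r$, convexity and symmetry of $\Phi$ allow us to take $Q=q_1I_{r+1}\oplus q_2I_{n-1}$. We minimize $1/q_1+(n-1)/q_2$ subject to $(r+1)q_1+(n-1)q_2=m$. The minimizer has $q_2=\sqrt{r+1}\,q_1=m/(n-1+\sqrt{r+1})\le1$, which gives the stated value.

## C PROOF OF THE GAUSSIAN CASE

*Proof of Theorem 4.* After a translation and rotation, $p_0=\mathcal N(0,\Sigma)$ with $\Sigma$ diagonal. There are $n$ null coordinates, and the remaining signal coordinates have variances $\sigma_i^2>0$. The largest eigenvalue of $\mathbb E[\varepsilon_t^\star\varepsilon_t^{\star\top}]=t(\Sigma+tI)^{-1}$ is $1$, with multiplicity $n$. Hence $\mathcal A_m=\kappa-m\to n-m$.

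**Step 1: Lower bounds.** Write $f_t(x)=K_tx/\sqrt t+f_t(0)$ with $\operatorname{rank}K_t\le m$, and set $k=\operatorname{Av}\operatorname{Tr}K_t$. Then

$$\mathbb E_{p_t}[f_t\cdot\varepsilon^\star_t]=\operatorname{Tr}K_t,\qquad\mathbb E_{p_t}|f_t|^2\ge\|K_t\|_F^2\ge(\operatorname{Tr}K_t)^2/m.$$

By Jensen's inequality,

$$\mathcal R(f)\ge\mathcal A_m+(k-m)^2/m. \tag{8}$$

The sampler is Gaussian, and its covariance solves $\dot C_t=(K_tC_t+C_tK_t^\top)/t-I$. Thus $\frac d{dt}\log\det C_t\le2\operatorname{Tr}K_t/t$. Since $C_T=\Sigma+TI$,

$$\log\det C_\delta-\log\det(\Sigma+\delta I)\ge(n-2k)L.$$

Exactness therefore forces $k\ge n/2$. In general, the Gaussian KL formula gives $\mathrm{KL}(p_\delta\|\hat p_\delta)\ge(n/2-k)L-D/2$. Together with (8), these facts prove the lower bounds in (i) and (ii).

**Step 2: The cyclic rule.** Take $K_t$ diagonal, with at most $m$ nonzero entries. The sampler's coordinates are then independent. In the time $u=\log(T/t)$, the normalized variance $V_i=\operatorname{Var}(X_{t,i})/t$ solves

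$$V_i'=(1-2K_{ii})V_i+1.$$

Divide each unit of $u$ into $n$ equal slots. In slot $j$, give gain $k/m$ to the null coordinates $j+1,\dots,j+m$ modulo $n$, and gain zero to all other coordinates. This rule attains equality in (8). Each null coordinate has mean gain $k/n$. With $\alpha=1-2k/n$, variation of constants gives

$$V_i(u_0+u)\asymp e^{\alpha u}V_i(u_0)+\int_0^ue^{\alpha s}\,ds. \tag{9}$$

Run this rule on all of $[\delta,T]$ with $k=m+\sqrt{m\rho}$. Each null coordinate contributes

$$\tfrac12(\log V_i+1/V_i-1)\le\tfrac12\alpha_+L+O(\log L)$$

to the KL divergence. Each signal coordinate ends with variance $\sigma_i^2+2T-\delta$ and contributes $O(1)$. This proves (i).

**Step 3: Exactness.** We first describe a rank-one *reset* on a window $[s,3s/2]$. Divide the window into $D$ pieces of equal logarithmic length $\omega$. Act on coordinate $i$ only during piece $i$, with constant gain $(1-a)/2$. Over that piece its normalized variance changes from $V$ to

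$$e^{a\omega}V+\int_0^\omega e^{av}\,dv,$$

which takes every positive value as $a$ varies. The subsequent free diffusion within the window adds at most $s/2$ to the variance. Any variance of at least $s$ can therefore be prescribed at time $s$, and the normalized variance required at the end of the piece is at least $1/3$. If the initial and target normalized variances are at most $M\ge2$, the displayed formula shows that the gain is $O(\log M)$.

Fix $s_0\le2T/3$, independent of $\delta$, with $2s_0\le\sigma_i^2$ for every signal coordinate. Use zero gains above $3s_0/2$, and then proceed in three phases.

1. On $[s_0,3s_0/2]$, reset each signal variance to $\sigma_i^2+2\delta-s_0$ and each null variance to $L^3s_0$.
2. On $[3\delta/2,s_0]$, run the cyclic rule with $k=\max(m,n/2)$. By (9), the normalized null variances remain $O(L^3)$.
3. On $[\delta,3\delta/2]$, reset the null variances to $\delta$.

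After the first phase, the signal coordinates diffuse freely and end with variance $\sigma_i^2+\delta$. The predictor is therefore exact. The times outside the cyclic phase contribute $O(\log^2L/L)$ to $\mathcal R$. Hence

$$\mathcal R=\mathcal A_m+(n/2-m)_+^2/m+o(1),$$

which proves (ii).

**Step 4: Nonlinear predictors.** If $m\ge n/2$, then (iii) follows from (ii). Otherwise take the exact predictor $f$ of Step 3. It has $\alpha=0$, so by (9) its normalized null variances are of order $L^3$ throughout the cyclic phase.

Let $y$ be the null component of $x/\sqrt t$. Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ for $|y|\le\log L$ and to $0$ for $|y|\ge2\log L$. During the cyclic phase, replace $f_t=(k/m)P_ty$ by

$$\tilde f_t=\big[\chi(y)+(1-\chi(y))\,k/m\big]P_ty.$$

Under $p_t$, the vector $y$ is standard Gaussian and $P_ty$ minimizes the training risk. Thus $\mathcal R(\tilde f)=\mathcal A_m+o(1)$.

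Along the sampler of $f$, the two predictors differ with probability $O(L^{-3/2}\log L)$ at each time, and they differ by $O(\log L)$. Let $\tilde p_\delta$ be the output law of $\tilde f$. Since $f$ is exact, Girsanov's theorem and data processing give

$$\mathrm{KL}(p_\delta\|\tilde p_\delta)\le\frac L2\operatorname{Av}\mathbb E_{\hat p_t}|f_t-\tilde f_t|^2=O(L^{-1/2}\log^3L)\to0.$$

This proves (iii). □
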